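# On a short proof of tail-robust autocovariance bounds for high-dimensional and potentially nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Guerrier, Li and Ke bounded the max-norm error of two autocovariance matrix estimators, one based on Huber's loss and one on truncation, for heavy-tailed, nonlinear and possibly nonstationary time series. Their bounds rest on a Bernstein-type inequality proved by a recursive Cantor-set construction. We give a short, self-contained proof in which this construction is replaced by one interpolation estimate for the log-Laplace transform. The new proof also removes the logarithmic loss in the sample size, covers every lag, and needs no density assumption. Two examples show that the constant in the original Bernstein inequality cannot have the uniformity stated for it, and we prove both natural corrections.

**MSC2020 subject classifications:** Primary 62M10; secondary 60E15.

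**Keywords and phrases:** Bernstein's inequality, functional dependence, heavy tails, $M$-estimation.

## 1. Introduction

When a time series has many coordinates, its autocovariance matrices are usually estimated entry by entry, and all $d^2$ entries must be accurate at once. Sample averages are poorly suited to this if only a few moments exist. For independent data, truncation and Huber's loss restore exponential deviation bounds [2, 7].

Under temporal dependence, the main work lies in proving a Bernstein inequality for the truncated variables. Zhang [15] did this for stationary processes by adapting the Cantor-set construction of Merlevède, Peligrad and Rio [10] to Wu's functional dependence measure [12]. Xu et al. [13] extended the construction to nonstationary processes (their Theorem 2.5). They deduced max-norm bounds of order $(\log n)\sqrt{(t+2\log d)/n}$ for two autocovariance estimators (their Theorems 3.2 and 3.3). They also remarked that removing the logarithm for nonlinear processes seems hard.

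This paper reproves these results from first principles and removes the logarithm. We condition each summand on its last $m$ innovations and follow the log-Laplace transform of the sum as $m$ increases. At step $m$ a summand changes by $O(e^{-cm})$ in $L_2$, and it interacts with only $O(m)$ others. If the summands are bounded by $\tau$, deleting those others from the exponent costs a factor $e^{O(|\lambda|\tau m)}$. When $|\lambda|\tau$ is a small multiple of $c$, the decay dominates and the steps can be summed.

The ingredients have precedents. Telescoping over $m$-dependent approximations is used by Liu, Xiao and Wu [9]. Differentiating a Laplace transform and deleting the neighbours of one summand is the device in Janson's treatment of Suen's inequality [6]. Two layers of neighbours are standard in Stein's method [3, 11]. Our treatment of Huber's estimator follows Catoni's monotonicity argument [2]. What appears to be new is the use of the deletion device on each increment in $m$ of the log-Laplace transform.

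Section 2 states the concentration inequalities, Section 3 states the estimation bounds, and Section 4 concludes. All proofs are in the supplementary material, where Lemma D.1 is the main step. No result of [13] and no external concentration inequality is used. The Gaussian approximation and bootstrap in Section 4 of [13] are not treated here.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|M\|_{\max}=\max_{j,k}|M_{jk}|$. Unless stated otherwise, $C$ is a positive constant that depends only on the decay rate $c$ and, where it occurs, the tuning constant $A$ of Section 3. Its value may change between occurrences.

## 2. Preliminary

Let $\{\epsilon_i\}_{i\in\mathbb Z}$ be iid, and let
$$
X_i=(X_{i,1},\dots,X_{i,d})^\top=G_i(\dots,\epsilon_{i-1},\epsilon_i), \tag{1}
$$
where the measurable maps $G_i$ may vary with $i$.

### 2.1. Functional dependence measure

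Suppose the coordinates lie in $L_q$, with $q\ge1$. Let $X_{i,j,\{i-s\}}$ be $X_{i,j}$ with $\epsilon_{i-s}$ replaced by an independent copy. Following [12, 13], put
$$
\delta_{s,q}=\sup_{i,j}\|X_{i,j}-X_{i,j,\{i-s\}}\|_q,\qquad
\|X_\cdot\|_q=\sup_{m\ge0}e^{cm}\sum_{s\ge m}\delta_{s,q}.
$$
Decreasing $c$ does not increase $\|X_\cdot\|_q$, so we assume $0<c\le1$ throughout.

**Lemma 2.1.** *Let $X_{i,j}^{(m)}=\mathbb E[X_{i,j}\mid\epsilon_{i-m+1},\dots,\epsilon_i]$, with $X^{(0)}_{i,j}=\mathbb EX_{i,j}$. For all $m\ge0$,*
$$
\|X_{i,j}-X^{(m)}_{i,j}\|_q\le\|X_\cdot\|_q\,e^{-cm}.
$$

A lagged product depends mainly on two stretches of innovations. For a lag $\ell\ge0$ we therefore define
$$
W_{i,m}=\mathbb Z\cap\big((i-m,i]\cup(i-\ell-m,i-\ell]\big),\qquad
\mathcal G_{i,m}=\sigma(\epsilon_k:k\in W_{i,m}).
$$
Note that $\mathcal G_{i,0}$ is trivial. Square-integrable variables $\xi_i$, indexed by consecutive integers, are called **$(K,c)$-approximable** if, for some fixed $\ell$,
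$$
\|\xi_i-\mathbb E[\xi_i\mid\mathcal G_{i,m}]\|_2\le Ke^{-cm}\qquad\text{for all } i \text{ and all } m\ge0. \tag{2}
$$
Conditional expectation is the best approximation in $L_2$, so (2) may be checked with any $\mathcal G_{i,m}$-measurable approximant. By Lemma 2.1, a scalar process (1) satisfies (2) with $\ell=0$ and $K=\|X_\cdot\|_2$.

### 2.2. Tail-robustness and the effects of truncation

For $\tau>0$, let $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$. Huber's loss is $L_\tau(x)=\int_0^x\psi_\tau(y)\,dy$.

**Lemma 2.2.** *For $\xi\in L_2$, we have $|\mathbb E\psi_\tau(\xi)-\mathbb E\xi|\le\mathbb E\xi^2/(4\tau)$. If $\{\xi_i\}$ satisfies (2) and $a\in\mathbb R$, then $\{\psi_\tau(\xi_i-a)\}$ satisfies (2) with the same $K,c,\ell$, and $\operatorname{Var}\psi_\tau(\xi_i-a)\le\operatorname{Var}\xi_i$.*

### 2.3. Bernstein's inequality under functional dependence

For a scalar process (1), write $K=\|X_\cdot\|_2$ and
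$$
S=\sum_{i=1}^n\{\psi_\tau(X_i)-\mathbb E\psi_\tau(X_i)\},\qquad
C_{\rm LRV}=\sum_{h\in\mathbb Z}\sup_i|\operatorname{Cov}(X_i,X_{i+h})|.
$$
Let $C^\tau_{\rm LRV}$ be the same covariance sum for $\{\psi_\tau(X_i)\}$. The closest earlier results are the following.

- Theorem 2.5 of [13] asserts that, for centered processes, $n\ge2$ and $\tau,x>0$,
$$
\mathbb P(|S|\ge x)\le2\exp\Big(-\frac{C_*x^2}{nC_{\rm LRV}+\tau^2+\tau x(\log n)^2}\Big), \tag{3}
$$
with $C_*$ depending on $c$ and $K$. Bounds of this shape go back to [10] under strong mixing and to [15] under stationarity.
- Adamczak [1] obtained a single logarithm for geometrically ergodic Markov chains. Yuan and Spindler [14] treated near-epoch dependence, of which (2) is a variant, by blocking.
- Bounds without logarithms are known under more structure: for linear processes [8], [13, Theorem 2.6], for nonlinear autoregressions [5], and under multiscale logarithmic Sobolev inequalities [4].

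Our first inequality needs only (2). It is the only one used in Section 3.

**Theorem 2.3.** *Let $\xi_1,\dots,\xi_n$ be $(K,c)$-approximable and let $\tau>0$. Put $S=\sum_i\{\psi_\tau(\xi_i)-\mathbb E\psi_\tau(\xi_i)\}$ and $\sigma^2=\max_i\operatorname{Var}\psi_\tau(\xi_i)$. Then*
$$
\log\mathbb Ee^{\lambda S}\le68c^{-2}n\sigma K\lambda^2\qquad\text{for }|\lambda|\le\frac{c}{160\tau}. \tag{4}
$$
*Consequently, for $x>0$ and either sign,*
$$
\mathbb P(\pm S\ge x)\le\exp\Big(-\frac{x^2}{272c^{-2}n\sigma K+320c^{-1}\tau x}\Big).
$$

At the price of one logarithm, $\sigma K$ can be replaced by the long-run variance bound.

**Theorem 2.4.** *Let $\{X_i\}$ be a scalar process (1) with $K=\|X_\cdot\|_2<\infty$. For $n\ge2$ and $\tau,x>0$,*
$$
\mathbb P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{C\,(nC^\tau_{\rm LRV}+\tau K/n+\tau x\log n)}\Big).
$$

**Remark 1.** These theorems give (3) in two forms.

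(a) Since $\sigma^2\le C_{\rm LRV}$, Theorem 2.3 gives (3) for all $n,\tau,x$, with $C_*$ depending on $c$ and $K^2/C_{\rm LRV}$. The term $\tau^2$ and the factor $(\log n)^2$ can be deleted. This includes the linear case of [13, Theorem 2.6].

(b) Suppose $C_{\rm LRV}$ is read as $C^\tau_{\rm LRV}$, the quantity on which the proof in [13] operates. Then Theorem 2.4 gives (3) for all $\tau\ge K/n$, with $\log n$ in place of $(\log n)^2$ and with $C_*$ depending on $c$ alone.

Some qualification of this kind is necessary, because (3) is false with the uniformity stated in [13].

**Proposition 2.5.** *Take $c=K=1$.*

1. *No constant $C_*>0$ makes (3) true for all centered processes, even if $\tau\ge K/n$ is required.*
2. *If all $\tau>0$ are allowed, no such constant exists even after $C_{\rm LRV}$ is replaced by $C^\tau_{\rm LRV}$.*

## 3. Robust autocovariance matrix estimation

Let the process (1) have constant mean $\mu$. For $0\le\ell<n$, put $H_{i,(jk)}=X_{i-\ell,j}X_{i,k}$. The target is the matrix $\Sigma_\ell$ with entries
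$$
\gamma_{\ell,(jk)}=\frac1{n-\ell}\sum_{i=\ell+1}^n\mathbb EH_{i,(jk)}-\mu_j\mu_k .
$$
Negative lags follow by transposition. We use the first two assumptions of [13].

**Assumption 1.** $\omega:=\sup_{i,j}\|X_{i,j}\|_4<\infty$.

**Assumption 2.** $\kappa:=\|X_\cdot\|_4<\infty$.

We exclude the trivial case $\omega=0$. Fix $t>0$ and $A\ge1$. The threshold $\tau$ for the means and the threshold $\tau_\ell$ for the products are described by one parameter $\theta$:
$$
0<\theta\le A\sqrt{\frac{n-\ell}{t+2\log d}},\qquad
\frac{\tau}{\omega\theta}\in[A^{-1},A],\qquad
\frac{\tau_\ell}{\omega^2\theta}\in[A^{-1},A]. \tag{5}
$$

### 3.1. Element-wise Huber's $M$-estimator

Choose any minimizers
$$
\widetilde H_{(jk)}\in\arg\min_a\sum_{i=\ell+1}^nL_{\tau_\ell}(H_{i,(jk)}-a),\qquad
\widetilde\mu_j\in\arg\min_a\sum_{i=1}^nL_\tau(X_{i,j}-a),
$$
and let $\widetilde\Sigma_\ell$ have entries $\widetilde H_{(jk)}-\widetilde\mu_j\widetilde\mu_k$.

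**Theorem 3.1.** *Suppose Assumptions 1 and 2 and (5) hold. There is $C_0=C_0(c,A)$ such that, if $\theta^2\ge C_0(1+\kappa/\omega)$, then with probability at least $1-4e^{-t}$,*
$$
\|\widetilde\Sigma_\ell-\Sigma_\ell\|_{\max}\le C\,\omega(\omega+\kappa)/\theta .
$$

### 3.2. Element-wise truncated estimator

Put
$$
\widehat H_{(jk)}=\frac1{n-\ell}\sum_{i=\ell+1}^n\psi_{\tau_\ell}(H_{i,(jk)}),\qquad
\widehat\mu_j=\frac1n\sum_{i=1}^n\psi_\tau(X_{i,j}),
$$
and let $\widehat\Sigma_\ell$ have entries $\widehat H_{(jk)}-\widehat\mu_j\widehat\mu_k$.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 and (5) hold. With probability at least $1-4e^{-t}$,*
$$
\|\widehat\Sigma_\ell-\Sigma_\ell\|_{\max}\le C\,\omega(\omega+\kappa)/\theta .
$$

**Remark 2 (Theorems 3.2 and 3.3 of [13]).** Let $n\ge2$ and $\ell\le C_{\rm lag}\log n$, so that $n/(n-\ell)$ is bounded in terms of $C_{\rm lag}$. Take
$$
\theta=(\log n)^{-1}\sqrt{n/(t+2\log d)}.
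$$
The tuning $\tau_\ell=\tau\asymp\theta$ of [13] satisfies (5), with $A$ depending on $\omega$, $C_{\rm lag}$ and the constants in $\asymp$. Both errors are then at most
$$
C\,\omega(\omega+\kappa)(\log n)\sqrt{\frac{t+2\log d}{n}} .
$$
The condition in Theorem 3.1 becomes $n\ge C_0(1+\kappa/\omega)(\log n)^2(t+2\log d)$, which is the sample size condition of [13]. The bounded density assumed there is not needed.

Lemma 2.1 with $m=0$ gives $\omega\le\kappa+\max_j|\mu_j|$. So for $\kappa>0$ our prefactor is at most $2+\max_j|\mu_j|/\kappa$ times the prefactor $\kappa\omega$ of [13], and at most twice it for centered data.

The implied constants in [13] must be allowed to depend on such process parameters. For example, if $X_i\equiv1$ and $t$ is so large that $\tau<1$, then $\kappa=0$ while the truncated estimator has error $\tau-\tau^2>0$.

**Remark 3.** The choice $\theta=\sqrt{(n-\ell)/(t+2\log d)}$ gives the rate $\sqrt{(t+2\log d)/(n-\ell)}$, with constants independent of the lag. The factor $\log n$ is therefore unnecessary for nonlinear processes as well as linear ones.

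## 4. Conclusion

Exponential approximation in $L_2$ by functions of finitely many innovations suffices for a Bernstein inequality of the classical form. One interpolation estimate proves it. The autocovariance bounds then follow from a bias estimate, monotonicity of the Huber score, and a union bound.

# Supplementary material

Sections A and C deduce the estimation bounds from (4). Section D proves (4) using only Lemma 2.2.

## A. Nonasymptotic theory for tail-robust mean estimators

**Proposition A.1.** *Let $\xi_1,\dots,\xi_N$ be $(K,c)$-approximable with $\|\xi_i\|_2\le w$, and put $\nu=N^{-1}\sum_i\mathbb E\xi_i$. For $u,\tau>0$, let*
$$
r=\frac{w^2}{4\tau}+r_0,\qquad r_0=\frac{wK}{c\tau}+\frac{160\tau u}{cN}.
$$
*Each of the following holds with probability at least $1-2e^{-u}$.*

1. *$|N^{-1}\sum_i\psi_\tau(\xi_i)-\nu|\le r$.*
2. *If $r\le\tau$, every minimizer of $a\mapsto\sum_iL_\tau(\xi_i-a)$ lies within $2r$ of $\nu$.*

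*Proof.* Put $\Psi(a)=N^{-1}\sum_i\psi_\tau(\xi_i-a)$. Apply (4) to $\xi_i-a$, for which $\sigma\le w$ by Lemma 2.2. Markov's inequality with $\lambda=\pm c/(160\tau)$ gives, for each fixed $a$ and each sign,
$$
\mathbb P\big(\pm\{\Psi(a)-\mathbb E\Psi(a)\}\ge r_0\big)\le e^{-u}. \tag{6}
$$
Lemma 2.2 also gives
$$
|\mathbb E\Psi(a)-(\nu-a)|\le\frac1{4\tau N}\sum_i\mathbb E(\xi_i-a)^2. \tag{7}
$$
Taking $a=0$ proves the first claim.

At $a=\nu\pm2r$ we have $N^{-1}\sum_i\mathbb E(\xi_i-a)^2\le w^2+4r^2$. If $r\le\tau$, the right side of (7) is therefore at most $w^2/(4\tau)+r=2r-r_0$. Hence $\mathbb E\Psi(\nu+2r)\le-r_0$ and $\mathbb E\Psi(\nu-2r)\ge r_0$. By (6), with probability at least $1-2e^{-u}$,
$$
\Psi(\nu+2r)<0<\Psi(\nu-2r).
$$
Every minimizer is a zero of the nonincreasing function $\Psi$, so it lies between these two points. ∎

## B. Proofs for Section 2

*Proof of Lemma 2.1.* By independence of the innovations,
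$$
X^{(s+1)}_{i,j}-X^{(s)}_{i,j}=\mathbb E[X_{i,j}-X_{i,j,\{i-s\}}\mid\epsilon_{i-s},\dots,\epsilon_i].
$$
This has $L_q$ norm at most $\delta_{s,q}$. By martingale convergence, $X_{i,j}^{(s)}\to X_{i,j}$ in $L_q$. Summing over $s\ge m$ proves the lemma. ∎

*Proof of Lemma 2.2.* The first claim follows from $|x-\psi_\tau(x)|=(|x|-\tau)_+\le x^2/(4\tau)$. Since $\psi_\tau$ is 1-Lipschitz,
$$
\|\psi_\tau(\xi_i-a)-\psi_\tau(\mathbb E[\xi_i\mid\mathcal G_{i,m}]-a)\|_2\le\|\xi_i-\mathbb E[\xi_i\mid\mathcal G_{i,m}]\|_2.
$$
This gives (2), and the case $m=0$ gives the variance bound. ∎

*Proof of Proposition 2.5.* These examples are not used elsewhere. In each, $a>0$ is chosen so that $\|X_\cdot\|_2=1$, and $\tau=a$.

1. Let $\epsilon_i=(\eta_i,\zeta_i)$ have independent components. Let $\zeta_i$ be standard normal, and let $\eta_i$ equal $2$ with probability $1/3$ and $-1$ otherwise. Fix $m$ and put
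$$
b_i=\operatorname{sign}(\zeta_i+\dots+\zeta_{i-m+1}),\qquad X_i=a\eta_ib_i.
$$
The $X_i$ are centered and uncorrelated, so $C_{\rm LRV}=2a^2$. On the other hand, $\psi_a(X_i)=a\operatorname{sign}(\eta_i)b_i$, with $\mathbb E\operatorname{sign}(\eta_i)=-1/3$ and
$$
\mathbb Eb_0b_h=\tfrac2\pi\arcsin\big((1-|h|/m)_+\big)\ge\tfrac2\pi(1-|h|/m)_+ .
$$
Thus $\lim_n\mathbb ES^2/n\ge2ma^2/(9\pi)$. For large $n$ we have $\tau\ge1/n$, and integrating (3) would give $\mathbb ES^2\le C'a^2(n+(\log n)^4)$ with $C'$ depending only on $C_*$. This is impossible for large $m$.

2. Let $\epsilon_i$ be Bernoulli with mean $1/n$. Put $X_i=a(\epsilon_0-1/n)$ for $i\in[n]$, and $X_i=0$ otherwise. Truncation has no effect, and $C^\tau_{\rm LRV}=C_{\rm LRV}\le2a^2$. At $x=a(n-1)$, the left side of (3) is at least $1/n$. The right side is at most $2\exp(-C'n/(\log n)^2)=o(1/n)$. ∎

## C. Proofs for Section 3

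*Proof of Theorems 3.1 and 3.2.* Put $u=t+2\log d$ and $B=\omega(\omega+\kappa)$. By (5), $u/n\le u/(n-\ell)\le A^2/\theta^2$.

For the products, Hölder's inequality and Lemma 2.1 give $\|H_{i,(jk)}\|_2\le\omega^2$ and
$$
\|H_{i,(jk)}-X^{(m)}_{i-\ell,j}X^{(m)}_{i,k}\|_2\le2\omega\kappa e^{-cm}.
$$
The approximant is $\mathcal G_{i,m}$-measurable, so the products are $(2\omega\kappa,c)$-approximable at every lag.

For the means,
$$
\|X_{i,j}-X^{(m)}_{i,j}\|_2\le\min(\omega,\kappa e^{-cm})\le\sqrt{\omega\kappa}\,e^{-cm/2}.
$$
So each coordinate is $(\sqrt{\omega\kappa},c/2)$-approximable, with $w=\omega$.

By (5), the corresponding values of $r$ in Proposition A.1 satisfy
$$
r_H\le CB/\theta,\qquad r_\mu\le C\sqrt B/\theta .
$$
Under the hypothesis of Theorem 3.1 with $C_0$ large, we also have $r_H\le\tau_\ell$, $r_\mu\le\tau$ and $\theta\ge1$.

Apply the relevant part of Proposition A.1 to the $d^2$ products and the $d$ means. The total failure probability is at most $2(d^2+d)e^{-u}\le4e^{-t}$. Since $|\mu_j|\le\omega\le\sqrt B$, outside the failure event every entry has error at most
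$$
2r_H+4\omega r_\mu+4r_\mu^2\le CB(\theta^{-1}+\theta^{-2}).
$$
This proves Theorem 3.1, and Theorem 3.2 when $\theta\ge1$. When $\theta<1$, we have deterministically
$$
\|\widehat\Sigma_\ell-\Sigma_\ell\|_{\max}\le\tau_\ell+\tau^2+\omega^2\le3A^2B/\theta. \qquad∎
$$

## D. Proofs of Bernstein's inequalities

In the setting of Theorem 2.3, define
$$
Y_i=\psi_\tau(\xi_i)-\mathbb E\psi_\tau(\xi_i),\qquad
Y_{i,m}=\mathbb E[Y_i\mid\mathcal G_{i,m}],\qquad
\Lambda_m=\log\mathbb E\exp\Big(\lambda\sum_{i=1}^nY_{i,m}\Big).
$$
Then $|Y_{i,m}|\le2\tau$ and $\|Y_{i,m}\|_2\le\sigma$. By Lemma 2.2, $\|Y_i-Y_{i,m}\|_2\le Ke^{-cm}$. Also $\Lambda_0=0$, and $\Lambda_m\to\log\mathbb Ee^{\lambda S}$ by bounded convergence.

**Lemma D.1.** *If $|\lambda|\tau\le c/160$ and $m\ge1$, then*
$$
|\Lambda_m-\Lambda_{m-1}|\le17\,n\sigma K\lambda^2\,me^{-cm/2}.
$$

*Proof.* Let $D_i=Y_{i,m}-Y_{i,m-1}=\mathbb E[Y_i-Y_{i,m-1}\mid\mathcal G_{i,m}]$. Then $\mathbb ED_i=0$ and $\|D_i\|_2\le Ke^{-c(m-1)}$. For $s\in[0,1]$, put
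$$
Z_j=\lambda\{(1-s)Y_{j,m-1}+sY_{j,m}\},\qquad T=\sum_{j=1}^nZ_j .
$$
Each $Z_j$ is $\mathcal G_{j,m}$-measurable, with $|Z_j|\le c/80$ and $\|Z_j\|_2\le|\lambda|\sigma$. Differentiating $\log\mathbb Ee^T$ in $s$ gives
$$
\Lambda_m-\Lambda_{m-1}=\lambda\sum_{i=1}^n\int_0^1\frac{\mathbb E[D_ie^T]}{\mathbb Ee^T}\,ds. \tag{8}
$$

Fix $i$ and $s$. Call $j,k\in[n]$ neighbours if $W_{j,m}$ and $W_{k,m}$ intersect. Let $I$ be the set of neighbours of $i$, and $J$ the set of neighbours of members of $I$, so that $i\in I\subseteq J$. For $j\in I$, the difference $j-i$ is at distance less than $m$ from $\{0,\pm\ell\}$. For $j\in J$, it is at distance less than $2m$ from $\{0,\pm\ell,\pm2\ell\}$. Hence $|I|\le6m$ and $|J|\le20m$.

Write $T=U+V+R$, where the three terms sum $Z_j$ over $I$, $J\setminus I$ and $[n]\setminus J$ respectively. Then
$$
|U|+|V|\le cm/4,\qquad\|U\|_2\le6m|\lambda|\sigma .
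$$
Functions of disjoint sets of innovations are independent. So $D_i$ is independent of $V+R$, which gives $\mathbb E[D_ie^{V+R}]=0$. Likewise, $(D_i,U)$ is independent of $R$. Using $|e^U-1|\le|U|e^{|U|}$ and then $e^R\le e^{cm/4}e^T$, we obtain
$$
\begin{aligned}
|\mathbb E[D_ie^T]|&=|\mathbb E[D_i(e^U-1)e^Ve^R]|\\
&\le e^{cm/4}\,\mathbb E|D_iU|\;\mathbb Ee^R\\
&\le e^{cm/2}\,\|D_i\|_2\|U\|_2\;\mathbb Ee^T\\
&\le6e^c\,\sigma K|\lambda|\,me^{-cm/2}\;\mathbb Ee^T .
\end{aligned}
$$
Insert this in (8) and use $6e^c\le6e<17$. ∎

We also use Chernoff's argument in the following form. If $\log\mathbb Ee^{\lambda S}\le v\lambda^2$ for $|\lambda|\le1/b$, then Markov's inequality with $|\lambda|=x/(2v+bx)$ gives
$$
\mathbb P(\pm S\ge x)\le\exp\big(-x^2/(4v+2bx)\big). \tag{9}
$$

### D.1. Proof of Theorem 2.3

For $\beta>0$, we have $\sum_{m\ge1}me^{-\beta m}=(2\sinh(\beta/2))^{-2}\le\beta^{-2}$. Summing Lemma D.1 over $m\ge1$, with $\beta=c/2$, gives (4). The tail bound follows from (9). ∎

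### D.2. Proof of Theorem 2.4

Take $\xi_i=X_i$ and $\ell=0$. We start the same sum at $m=\lceil8c^{-1}\log n\rceil$, for which $e^{-cm/4}\le n^{-2}$. Let $|\lambda|\le1/(40m\tau)$. Since $m\ge4/c$, Lemma D.1 applies. As $\sigma\le\tau$,
$$
\log\mathbb Ee^{\lambda S}-\Lambda_m\le17n\tau K\lambda^2e^{-cm/4}\sum_{k\ge1}ke^{-ck/4}\le C\lambda^2\tau K/n .
$$

To bound $\Lambda_m$, cut $[n]$ into consecutive blocks $P$ of length $m$, the last possibly shorter. Put $Q_P=\sum_{i\in P}Y_{i,m}$. These sums are centered and satisfy $|2\lambda Q_P|\le1$. Those of the odd-numbered blocks are mutually independent, as are those of the even-numbered blocks. The Cauchy–Schwarz inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give
$$
\Lambda_m\le\tfrac12\sum_P\log\mathbb Ee^{2\lambda Q_P}\le2\lambda^2\sum_P\mathbb EQ_P^2 .
$$
Now $\mathbb E(\sum_{i\in P}Y_i)^2\le|P|\,C^\tau_{\rm LRV}$, and $\|Y_i-Y_{i,m}\|_2\le\min(\tau,Ke^{-cm})$. Therefore
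$$
\mathbb EQ_P^2\le2|P|\,(C^\tau_{\rm LRV}+m\tau Ke^{-cm}).
$$
Since $me^{-cm}\le Cn^{-2}$, we conclude that
$$
\log\mathbb Ee^{\lambda S}\le C\lambda^2(nC^\tau_{\rm LRV}+\tau K/n).
$$
Apply (9) with $b=40m\tau\le C\tau\log n$. ∎
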